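\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}
\title{THE REGRET EXPONENT OF GREEDY LEAST SQUARES IN MARKOV JUMP AFFINE MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The greedy least squares rule is analyzed for Markov jump affine models with Gaussian noise, $K$ states and $n$ inputs, under quadratic regulation and revenue maximization. It is assumed that $2\le K\le n$, so that the optimal inputs do not identify the model. The results hold almost surely for almost every parameter. They apply to the unprojected rule when there are more outputs than inputs, and in all cases to the rule with a safeguard that acts finitely many times. It is shown that the rule learns the model and has polynomially sublinear regret. For $K=n$ the growth of the regret $\mathcal R_T$ is determined: $\log\mathcal R_T/\log T$ has lower limit $1/2$ and upper limit $(2-\alpha)/(4-3\alpha)$, where $\alpha\in[0,1)$ is a critical moment exponent of an explicit family of linear stochastic differential equations. The upper limit varies continuously with the model. For revenue maximization it takes every value in $(1/2,1)$, and for $K=n\ge3$ it equals $1/2$ on a nonempty open set of models.
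\end{abstract}

\begin{IEEEkeywords}
Online learning, certainty equivalence, incomplete learning, Markov jump models, moment Lyapunov exponents.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{e} study what happens when an unknown Markov jump affine model is controlled without exploration. In this model, due to Baltaoglu, Tong, and Zhao \cite{BTZ}, the output is a noisy affine function of the input. The slope and the intercept switch with a finite Markov chain, whose state is revealed after the input is chosen. They proved that the worst-case regret has order $\sqrt T$ for both regulation and revenue maximization, and they attained this order by perturbing every input.

The benchmark in their experiments is the greedy rule of Anderson and Taylor \cite{AT}, which acts as if the least squares estimate were correct. This rule is widely used, and it is generally expected to suffer from incomplete learning and linear regret. In the simulations of \cite{BTZ} its estimation error fell very slowly, if at all. The classical theorems behind this expectation, however, concern a single state and an input stuck on the boundary of its feasible set. They do not say whether the greedy rule learns a model with jumps, or how fast.

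We answer these questions away from the boundary. The noise in the estimates moves the inputs, and this movement produces more noise in the estimates. With jumps, the feedback generates information at a polynomial rate. When the numbers of states and inputs agree we compute the rate, and it is set by an eigenvalue problem that depends on the slopes, the intercepts and the transition matrix.

\subsection{Related Work}

Lai and Robbins \cite{LR} showed that the projected greedy rule can remain on the boundary forever, and den Boer and Zwart \cite{dBZ} proved the analogous result for pricing. The usual remedy is forced dispersion of the inputs \cite{dBZ,KZ}, and injected excitation is also used for Markov jump linear systems \cite{Sattar}. Incomplete learning is studied further in \cite{KZ18,KKY}. For finite structured bandits, Slivkins, Xu, and Zuo \cite{SXZ} characterize the success of greedy play by a self-identifiability condition.

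Greedy rules are known to do well when exogenous variation identifies the model, as in pricing with covariates and a known incumbent demand \cite{QB} and in bandits with diverse covariates \cite{BBK}. Whether the optimal policy identifies the relevant parameters also separates logarithmic from square-root regret in linear quadratic control \cite{ZS,Liu}. Our setting lies on the other side of this divide. The $K\le n$ optimal inputs are contained in a hyperplane, and they reveal nothing about the slopes across it.

We use the Bayesian embedding of Sternby \cite{St} and Kumar \cite{Ku}, which makes the estimates a martingale at the price of a null set of parameters. Moment Lyapunov exponents and their eigenfunctions come from the stability theory of linear stochastic equations \cite{Ar}. Their use to control a nonlinear process near a fixed point goes back to Baxendale and Stroock \cite{BS}. The alternation of quiet periods and bursts found here resembles on-off intermittency \cite{PST}, bursting in adaptive control \cite{An}, and escape dynamics under constant-gain learning \cite{CWS}.

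\subsection{Summary of Results}

All results assume Gaussian noise and hold almost surely for Lebesgue-almost every parameter. They hold on the event that the policy is eventually greedy and its estimates have a regular limit. Proposition~\ref{prop:G} shows that this event has probability one for the unmodified rule in regulation with more outputs than inputs, and for a safeguarded rule in every case.

Theorem~\ref{thm:poly} shows that for $2\le K\le n$ the greedy rule is consistent and its regret grows no faster than a power of $T$ below one.

Theorem~\ref{thm:exact}, the main result, treats $K=n$. The regret exponent has lower limit $1/2$ and an upper limit $\beta\in[1/2,1)$ given by a formula. Corollary~\ref{cor:range} shows that for revenue maximization $\beta$ takes every value in $(1/2,1)$, and that it is exactly $1/2$ on an open set when $K\ge3$. The same rule can therefore match the square-root exponent of \cite{BTZ} or come arbitrarily close to linear regret, depending on the model. We do not determine the exponent for $K<n$.

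\section{Problem Formulation}

The state $s_t\in\{1,\dots,K\}$ is a Markov chain with transition matrix $P=[p_{il}]$, whose entries are positive, and stationary law $\pi$. The input $x_t\in\R^n$ produces the output
\[
y_t=A_{s_t}x_t+b_{s_t}+w_t\in\R^m,
\]
where the $w_t$ are i.i.d.\ $N(0,\sigma^2I)$ and independent of the chain. The input is chosen from the data up to time $t-1$, which include $s_{t-1}$. We write $\theta_l=[b_l,A_l]$ and $\vartheta=(\theta,P)$, and we assume $2\le K\le n\le m$.

In \emph{quadratic regulation} each $A_l$ has full column rank, a target $y^*$ is given, and we set
\begin{gather*}
f_l(x)=\tfrac12|A_lx+b_l-y^*|^2,\quad H_i=\textstyle\sum_lp_{il}A_l^\top A_l,\\
r_{il}=A_lx_i^*+b_l-y^*,\quad B_l=A_l.
\end{gather*}
In \emph{revenue maximization} $m=n$, each $A_l+A_l^\top$ is negative definite, and we set
\begin{gather*}
f_l(x)=-x^\top(A_lx+b_l),\quad H_i=-\textstyle\sum_lp_{il}(A_l+A_l^\top),\\
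r_{il}=-x_i^*,\quad B_l=-I.
\end{gather*}
In both cases $x_i^*=x_i^*(\vartheta)$ minimizes $\mathcal J(i,x)=\sum_lp_{il}f_l(x)$, whose Hessian is $H_i$. The pathwise regret is
\[
\mathcal R_T=\sum_{t\le T}\big[\mathcal J(s_{t-1},x_t)-\mathcal J(s_{t-1},x^*_{s_{t-1}})\big].
\]
It is within constant factors of $\cE_T=\sum_{t\le T}|x_t-x^*_{s_{t-1}}|^2$.

Let $\varphi_t=(1,x_t)$, and fix initial values $G_l^0\succ0$ and $\theta_l^0$. The estimate $\hat\vartheta_t=(\hat\theta_t,\hat P_t)$ is given by
\begin{gather*}
G_l=G_l^0+\sum_{\tau\le t,\,s_\tau=l}\varphi_\tau\varphi_\tau^\top,\qquad
\hat p_{il}=\frac{N_{il}+1}{N_i+K},\\
\hat\theta_l=\Big(\theta_l^0G_l^0+\sum_{\tau\le t,\,s_\tau=l}y_\tau\varphi_\tau^\top\Big)G_l^{-1}.
\end{gather*}
Here $N_{il}$ counts the transitions from $i$ to $l$, and $N_i=\sum_lN_{il}$. The \emph{greedy input} is $x_{t+1}=x^*_{s_t}(\hat\vartheta_t)$.

We call a parameter \emph{regular} if the following conditions hold.
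\begin{itemize}
\item All $p_{il}$ are positive and all $H_i$ are positive definite.
\item $r_{1l}\ne0$ for every $l$.
\item For revenue maximization, $x_1^{*\top}\nabla f_l(x_1^*)\ne0$ for some $l$.
\end{itemize}
A regular parameter is \emph{nondegenerate} if $r_{1l},\dots,r_{Kl}$ are linearly independent for every $l$. The optimal inputs are then affinely independent.

\begin{lemma}\label{lem:generic}
Almost every parameter of either problem is nondegenerate.
\end{lemma}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

For any policy, let $\mathcal G$ be the event that the greedy input is used at all but finitely many times and $\hat\vartheta_t$ converges to a regular parameter. This event does not require the limit to be correct.

The \emph{unmodified rule} always uses the greedy input. To define the \emph{safeguarded rule}, fix increasing compact sets $\cK_0,\cK_1,\dots$ of regular parameters whose interiors cover all regular parameters. If the safeguard has acted $N$ times and $\hat\vartheta_t\in\cK_N$, the rule uses the greedy input. Otherwise the safeguard acts, and the input is drawn uniformly from a fixed box in $\R^n$.

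\begin{proposition}\label{prop:G}
For almost every parameter, $\mathcal G$ has probability one under
\begin{enumerate}
\item the unmodified rule, in quadratic regulation with $m>n$ and initial slope estimates of full rank;
\item the safeguarded rule, in either problem.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

The theorems below also cover the projected rule simulated in \cite{BTZ}, on those paths where the projection is eventually inactive and the limit is regular.

\section{Greedy Learning with at Most $n$ States}

\begin{theorem}\label{thm:poly}
Let $2\le K\le n$. For any policy and almost every parameter, almost surely on $\mathcal G$, we have $\hat\vartheta_t\to\vartheta$ and
\[
\limsup_{T\to\infty}\frac{\log\mathcal R_T}{\log T}<1.
\]
\end{theorem}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

The polynomial rate comes from the jumps. An observation in state $l$ moves each of the $K$ greedy inputs, and the movement of input $i$ is driven mainly by the component of the noise along $r_{il}$. These components are not perfectly correlated. The deviations of the inputs from their past values therefore diffuse in at least two dimensions, where they collapse to zero less easily than in one.

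\section{The Regret Exponent for $K=n$}

\subsection{The Critical Moment Exponent}

Let $K=n$ and let the parameter be nondegenerate. The optimal inputs span a hyperplane with unit normal $u$. Let $\Xi_l$ be the $K\times m$ matrix whose $i$th row is
\[
(u^\top H_i^{-1}u)\,p_{il}\,r_{il}^\top .
\]
For $\bV\in(0,\infty)^K$ and $z\in\R^K$, define
\begin{gather*}
\Gamma_\bV(z)=\sum_l\frac{\sum_j\pi_jp_{jl}z_j^2}{V_l^2}\,\Xi_l\Xi_l^\top,\\
\cL_\bV\psi=\tfrac12\tr(\Gamma_\bV\nabla^2\psi).
\end{gather*}
This is the generator of the linear equation
\begin{equation}\label{eq:sde}
dz=\sum_{j,l}\sqrt{\pi_jp_{jl}}\,\frac{z_j}{V_l}\,\Xi_l\,dW_{jl},
\end{equation}
where the $W_{jl}$ are independent Brownian motions in $\R^m$. In the proofs, $z_i$ measures how far the $i$th greedy input lies from the hyperplane fitted to past inputs. The number $V_l$ is the information about $A_l$ across that hyperplane.

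The matrix $\Gamma_\bV(z)$ is positive definite for $z\ne0$. On functions homogeneous of degree $a$, the operator $\cL_\bV$ therefore acts as an elliptic operator on the unit sphere. By the Krein--Rutman theorem there is a smooth positive $\psi_a$ on $\R^K\setminus\{0\}$, homogeneous of degree $a$, with
\[
\cL_\bV\psi_a=\Lambda_\bV(a)\psi_a .
\]
The eigenvalue $\Lambda_\bV(a)$ is the growth rate of $\E|z|^a$ in (\ref{eq:sde}) \cite{Ar}.

\begin{lemma}\label{lem:alpha}
There is $\alpha(\bV)\in[0,1)$ such that $\Lambda_\bV(a)<0$ for $0<a<\alpha(\bV)$ and $\Lambda_\bV(a)>0$ for $a>\alpha(\bV)$. It is continuous in $\bV$ and in the parameter.
\end{lemma}
\begin{IEEEproof}
Suppose that $\psi$ is smooth, positive and homogeneous of degree $a$, and that $\cL_\bV\psi$ has a strict sign. Touching $\psi$ from above or below by a multiple of $\psi_a$ shows that $\Lambda_\bV(a)$ has the same sign.

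If $\Lambda_\bV(a)\ge0$ and $c>1$, then $\cL_\bV(\psi_a^c)>0$, because $\nabla\psi_a\ne0$ by Euler's identity. Hence $\Lambda_\bV(ca)>0$, which gives the threshold. Since $K\ge2$, we have $\cL_\bV|z|>0$. Thus $\cL_\bV|z|^a>0$ for some $a<1$, and $\alpha(\bV)<1$. Strict signs persist under small changes of the coefficients, which gives continuity.
\end{IEEEproof}

With $\omega$ ranging over the probability vectors in $\R^K$, set
\[
\alpha^*=\max_\omega\alpha(P^\top\omega),\qquad
\beta=\frac{2-\alpha^*}{4-3\alpha^*}\in[\tfrac12,1).
\]

\subsection{Exact Growth of the Regret}

\begin{theorem}\label{thm:exact}
Let $K=n\ge2$. For any policy and almost every parameter, almost surely on $\mathcal G$,
\[
\liminf_{T\to\infty}\frac{\log\mathcal R_T}{\log T}=\frac12,\qquad
\limsup_{T\to\infty}\frac{\log\mathcal R_T}{\log T}=\beta .
\]
\end{theorem}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

The formula can be read informally as follows. When the information is $V$, the process $z$ evolves on the time scale $V^2$. The well-estimated parameters supply additive noise that keeps $|z|$ near $V/t$, whereas $|z|$ must reach $V^{-1/2}$ for the information to double. One attempt succeeds with probability about $(V^{3/2}/t)^\alpha$, and there are $t/V^2$ attempts by time $t$. The rule can thus stall until $V\approx t^{(2-2\alpha)/(4-3\alpha)}$, while it accumulates regret $t/V$.

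A successful attempt may carry the inputs almost to the optimum. This produces a burst of information and resets the ratios among the $V_l$. The least favorable ratios are approached infinitely often, which explains the maximum over $\omega$.

\subsection{The Range of the Exponent}

\begin{corollary}\label{cor:range}
Let $K=n\ge2$. The exponent $\beta$ is continuous on the nondegenerate parameters. It equals $1/2$ if $\|\Xi_l\|_F^2\ge2\|\Xi_l\|^2$ for all $l$. For revenue maximization it takes every value in $(1/2,1)$, and if $K\ge3$ it equals $1/2$ on a nonempty open set.
\end{corollary}
\begin{IEEEproof}
Continuity follows from Lemma~\ref{lem:alpha}. The norm condition gives $\tr\Gamma_\bV\ge2\|\Gamma_\bV\|$, so $\cL_\bV|z|^a>0$ for every $a>0$ and $\alpha^*=0$.

For revenue maximization and $0<\varepsilon<1$, take
\begin{equation}\label{eq:family}
A_l=-\tfrac12I,\qquad P=(1-\varepsilon)I+\tfrac{\varepsilon}{K}\mathbf 1\mathbf 1^\top,
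\end{equation}
and choose the $b_l$ so that $x_i^*=\sum_lp_{il}b_l$ is the $i$th coordinate vector $\be_i$. The first entry of $b_1$ is $(P^{-1})_{11}>1$, so this parameter is nondegenerate. Moreover $\Xi_l\Xi_l^\top=\diag(p_{1l}^2,\dots,p_{Kl}^2)$.

As $\varepsilon\to1$, the matrix $\Gamma_{P^\top\omega}(z)$ tends to a multiple of $|z|^2I$, uniformly in $\omega$. Hence $\alpha^*\to0$. If $K\ge3$, the norm condition holds strictly for $\varepsilon$ near one, and so it holds on an open set.

As $\varepsilon\to0$ with $\omega$ uniform, the operator tends to a multiple of $\cL_0=\sum_jz_j^2\partial_j^2$. Fix $a\in(0,1)$ and let $Y_i=z_i^2+\delta^2|z|^2$. Then
\[
\cL_0Y_i^{a/2}\le aY_i^{a/2}\big(1-(2-a)z_i^4/Y_i^2\big).
\]
As $\delta\to0$, the right side tends to $-a(1-a)|z_i|^a$ uniformly on the unit sphere. So $\psi=\sum_iY_i^{a/2}$ satisfies $\cL_0\psi<0$ for small $\delta$, and this inequality persists for small $\varepsilon$. Thus $\alpha^*\to1$, and the intermediate value theorem completes the proof.
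\end{IEEEproof}

By continuity, each subinterval of $(1/2,1)$ contains the exponent of a set of revenue maximization models of positive measure. The null set in Theorem~\ref{thm:exact} therefore does not remove any part of this range.

\section{Conclusion}

In Gaussian Markov jump affine models with $2\le K\le n$, and for almost every parameter, the greedy rule learns at a polynomial rate whenever its estimates have a regular limit and no constraint remains active. For $K=n$, its regret exponent is determined by the moment stability of (\ref{eq:sde}). Persistent exploration is unnecessary for the exponent $1/2$ exactly when $\alpha^*=0$.

Three questions remain open. For $K<n$ there are several weakly explored directions, and we do not know the exponent. We also do not know whether the null set of parameters is empty, or whether the results extend to non-Gaussian noise.

\appendix

\section*{Preliminaries}

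\emph{Bayesian embedding.} Draw the rows of each $\theta_l$ independently from Gaussian laws centered at the rows of $\theta_l^0$, with covariance $\sigma^2(G_l^0)^{-1}$. Draw the rows of $P$ uniformly from the simplex. This prior has a positive density, so it suffices to prove almost sure statements under the joint law.

Let $\mathcal F_t$ be generated by the data up to time $t$ and by $x_{t+1}$, and write $\E_t$ and $\Pr_t$ for conditioning on it. Given $\mathcal F_t$, the rows of $\theta_l$ are independent Gaussian vectors with covariance $\sigma^2\Sigma_l$, where $\Sigma_l=G_l^{-1}$. The same holds at stopping times. The estimate $\hat\vartheta_t=\E_t\vartheta$ is an $L^2$-bounded martingale. Put $\epsilon_t=\max_l\|\Sigma_l\|$. Gaussian tail bounds and the law of the iterated logarithm give, almost surely,
\begin{equation}\label{eq:err}
|\hat\theta_t-\theta|^2=O(\epsilon_t\log t),\quad |\hat P_t-P|^2=O(t^{-1}\log t).
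\end{equation}

We write $(j,l)=(s_t,s_{t+1})$ for the next transition and $\Delta$ for an increment. Given $\mathcal F_t$, the state $l$ has probability $\hat p_{jl}$. With $q=\varphi_{t+1}^\top\Sigma_l\varphi_{t+1}$ and $k=\Sigma_l\varphi_{t+1}/\sqrt{1+q}$,
\[
\Delta\hat\theta_l=ek^\top,\quad\Delta\Sigma_l=-kk^\top,\quad
\Delta\hat p_{j\cdot}=\frac{\be_l-\hat p_{j\cdot}}{N_j+K+1}.
\]
The vector $e\sim N(0,\sigma^2I)$ is independent of $\mathcal F_t$ and $l$. Let $\bar e=1+|e|$, and let $h$ consist of the last $n$ entries of $k$.

\emph{Localization.} Fix a compact set $\cK$ of regular parameters and integers $t_*,M_*$. Extend $x_i^*$, $H_1^{-1/2}$ and $B_l^\top r_{1l}/|r_{1l}|^2$ from a neighborhood of $\cK$ to smooth compactly supported functions. Modify the policy so that it plays the extended greedy input from time $t_*$ on.

Call $t\ge t_*$ \emph{good} if $\hat\vartheta_t\in\cK$, $\min_iN_i\ge t/M_*$ and $\max_l\|G_l\|\le M_*t$. Let $\varsigma$ be the first time $t\ge t_*$ that is not good. Almost every path in $\mathcal G$ is a path of the modified policy with $\varsigma=\infty$, for one of countably many choices of $(\cK,t_*,M_*)$. It therefore suffices to treat the modified policy on $\{\varsigma=\infty\}$. Any condition on the data that holds eventually may be added to the definition of a good time. One-step estimates below are made at good times $t<\varsigma$, and the constants $c,C>0$ may depend on the localization.

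\emph{One step.} Unless stated otherwise, $p_{il},H_i,r_{il},B_l,f_l$ are now evaluated at $\hat\vartheta_t$. Let $\hat x_i=x_i^*(\hat\vartheta_t)$ and $\phi_i=(1,\hat x_i)$. Put $k_{il}=\Sigma_l\phi_i$, with last $n$ entries $h_{il}$, and
\[
q_{il}=\phi_i^\top k_{il},\quad Q=\sum_{i,l}q_{il},\quad\kappa^2=\sum_{i,l}|k_{il}|^2 .
\]
The definitions give $q_{il}\ge c/t$, $|k^\top\phi_i|\le Q$ and
\[
Q\le C\kappa,\quad\kappa^2\le\epsilon_tQ,\quad\kappa\le C(\max|h_{il}|+Q).
\]
Differentiating the first order condition yields
\begin{align}
\Delta\hat x_i&=-H_i^{-1}g_i+O(\kappa^2\bar e^2),\label{eq:step}\\
g_i&=p_{il}\big(h\,r_{il}^\top e+(k^\top\phi_i)B_l^\top e\big)
+\frac{1_{\{i=j\}}\nabla f_l(\hat x_j)}{N_j+K+1},\nonumber
\end{align}
and $\E_tg_i=0$.

If $s_t=1$, then for every unit vector $v$,
\begin{equation}\label{eq:floor}
\E_t(v^\top g_1)^2\ge c/t^2 .
\end{equation}
Indeed, $k^\top\phi_1\ge c/t$, so the left side is at least $ct^{-2}$ times
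\[
\sum_l\big[\mathrm{dist}(B_lv,\R r_{1l})^2+(v^\top\nabla f_l(\hat x_1))^2\big].
\]
In regulation, some $A_lv$ is nonzero. If it is parallel to $r_{1l}$, then $v^\top\nabla f_l=(A_lv)^\top r_{1l}\ne0$. In revenue maximization, the distances vanish only if $v$ is parallel to $\hat x_1$, and then regularity applies. Compactness gives (\ref{eq:floor}).

Finally,
\begin{equation}\label{eq:sums}
\E\sum_{t_*\le t<\varsigma}\kappa_t^2<\infty,\qquad
\E\sum_{t_*\le t<\varsigma\wedge T}Q_t\le C\log T .
\end{equation}
For the realized quantities, $\sum|k|^2\le\sum_l\tr(G_l^0)^{-1}$, and $\sum\log(1+q)$ is the increase of $\sum_l\log\det G_l$. Each pair of states is the transition from $t+1$ to $t+2$ with conditional probability at least $c$. In one step, $\phi_i$ and $k_{il}$ change by $O(|k|\bar e+1/t)$, and $\Sigma_l$ changes by a bounded factor. Hence
\begin{align*}
\kappa_t^2&\le C\,\E_t\big[|k(t)|^2+|k(t+1)|^2\big]+C/t^2,\\
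Q_t&\le C\,\E_t\big[|k(t)|^2+q(t+1)\big]+C/t^2,
\end{align*}
which proves (\ref{eq:sums}).

\section*{Proof of Lemma~\ref{lem:generic}}

Each condition says that a rational function of the parameter is nonzero, so one example for each suffices. For revenue maximization, use (\ref{eq:family}) with $x_i^*=\be_i$.

For regulation it suffices by symmetry to treat $l=1$. Take $P$ invertible, each $A_j$ rectangular diagonal with positive diagonal, and $b_j=y^*-A_j\xi_j$ with $\xi_1=0$. Then $r_{i1}=A_1x_i^*$. For each coordinate, the corresponding entries of $x_1^*,\dots,x_K^*$ form a vector $\diag(Pg)^{-1}Pw$. Here $g>0$ and $w$ with $w_1=0$ can be chosen freely for that coordinate.

With $g=\mathbf 1$, the first $K-1$ coordinates can be made to span $\{x:(P^{-1}x)_1=0\}$. For the $K$th coordinate take $w=\be_2$. The resulting vector leaves this hyperplane for some $g$, since $\sum_i(P^{-1})_{1i}p_{i2}/(Pg)_i$ does not vanish identically. Thus $x_1^*,\dots,x_K^*$ are linearly independent. \hfill\IEEEQED

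\section*{Proof of Proposition~\ref{prop:G}}

1) An update adds $eh^\top$ to $\hat A_l$. After an orthogonal change of input coordinates, only the last column changes. The determinant of $\hat A_l^\top\hat A_l$ is a fixed factor times the squared distance of that column from the span of the others. This distance is the norm of a vector in $\R^{m-n+1}$, perturbed by an isotropic Gaussian.

Since $m-n+1\ge2$, the function $\log|\cdot|$ is subharmonic, so $\log\det(\hat A_l^\top\hat A_l)$ is a submartingale. Its positive part is bounded in $L^1$, and hence it has a finite limit. The limit of $\hat A_l$ therefore has full rank. Also $\hat P_t\to P$, so the $\phi_i$ converge.

Every transition occurs infinitely often and $k\to0$, so $\Sigma_l\phi_1=0$ in the limit. The limiting posterior then gives $\hat\theta_l\phi_1=\theta_l\phi_1$. The limiting residual $r_{1l}$ is thus a residual of the true model. It is nonzero because $y^*-b_l$ is almost surely outside the range of $A_l$.

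2) Suppose the safeguard acts infinitely often. Then each state follows infinitely many of its draws, and these draws are i.i.d.\ uniform. So $\epsilon_t\to0$ and $\hat\vartheta_t\to\vartheta$. If $\vartheta$ is regular, the estimate eventually stays in one $\cK_N$, which is a contradiction. The safeguard therefore acts finitely often, and the limit of $\hat\vartheta_t$ lies in some $\cK_N$. \hfill\IEEEQED

\section*{Proof of Theorem~\ref{thm:poly}}

\emph{Step 1: a vector with noise proportional to itself.} Fix a state $l_0$ and $\lambda\in(0,1]$. Let $S$ be the lower right $n\times n$ block of $\Sigma_{l_0}$, let $M=H_1^{-1/2}SH_1^{-1/2}$, and put
\[
\zeta=(M-\lambda I)_+H_1^{-1/2}\Big(h_{1l_0}+q_{1l_0}\frac{B_{l_0}^\top r_{1l_0}}{|r_{1l_0}|^2}\Big).
\]
The positive part is Lipschitz in the Frobenius norm. Also $\Delta h_{1l_0}=S\Delta\hat x_1+O(\kappa^2)$ and $\Delta q_{1l_0}=O(\kappa^2\bar e^2)$. Hence, uniformly in $\lambda$, we have $|\zeta|\le C\kappa$ and
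\begin{gather*}
\Delta\zeta=\mu+O(\kappa^2\bar e^2),\\
\mu=-(M-\lambda I)_+MH_1^{-1/2}g_1,\qquad\E_t\mu=0 .
\end{gather*}

Let $I_t$ indicate that $s_t=1$ and $\|M\|\ge2\lambda$, and suppose $I_t=1$. On the transition to $l_0$, the coefficient in $\mu$ of the component of $e$ along $r_{1l_0}$ is $M\zeta$ times a scalar bounded away from zero. Moreover $|M\zeta|\ge\lambda|\zeta|$. Projecting $\mu$ on the top eigenvector of $M$ and using (\ref{eq:floor}) also gives $\E_t|\mu|^2\ge c\lambda^4/t^2$. Given the transition, $\mu$ is Gaussian. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:kick}
{\Pr}_t\big(|\mu|\ge c\lambda^2(|\zeta|+1/t)\big)\ge cI_t .
\end{equation}

\emph{Step 2: consistency.} The function
\[
F_t(\zeta)=|\zeta|-t^{-1}\log(1+t|\zeta|)
\]
is increasing in $t$, convex and $1$-Lipschitz. Its Hessian is at least $t(1+t|\zeta|)^{-2}I$. A displacement of the size in (\ref{eq:kick}) therefore lifts $F_t$ above its tangent plane by at least $c\lambda^4/t$. It follows that
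\[
\E_tF_{t+1}(\zeta_{t+1})-F_t(\zeta_t)\ge c\lambda^4I_t/t-C\kappa^2 .
\]
Since $\zeta$ is bounded, (\ref{eq:sums}) gives $\sum I_t/t<\infty$ on $\{\varsigma=\infty\}$. State $1$ has positive frequency and $M$ converges, so $\lim\|M\|\le2\lambda$. As $\lambda$ is arbitrary, $S\to0$.

Every vector in $\R^{n+1}$ is a multiple of $\phi_1$ plus a vector with first entry zero. Hence
\begin{equation}\label{eq:epsS}
\epsilon_t\le C\big(\max_{l_0}\|S\|+Q\big).
\end{equation}
Since $Q\le C\kappa\to0$, we obtain $\epsilon_t\to0$ and $\hat\vartheta_t\to\vartheta$.

\emph{Step 3: fluctuations of $Q$.} We may now take $\cK$ to consist of nondegenerate parameters and require $\epsilon_t\le\epsilon_*$ at good times, with $\epsilon_*$ small. Put $\varrho=\kappa^2/Q$ and form the block vectors
\[
Y=\frac{(\Sigma_{l'}^{1/2}\phi_i)_{i,l'}}{\sqrt Q},\qquad
U=\frac{(\Sigma_{l'}^{1/2}\Delta\phi_i)_{i,l'}}{\sqrt Q}.
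\]
Then $|Y|=1$ and $Q_{t+1}/Q_t=|Y+U|^2(1+O(Q))$. Let $U^\circ$ be the part of $U$ arising from the terms $h\,r_{il}^\top e$ in (\ref{eq:step}). We have
\begin{gather*}
|U^\circ|\le C\epsilon_*|e|,\qquad|Y\cdot U^\circ|\le C\varrho|e|,\\
|U-U^\circ|\le C\sqrt Q\,\bar e^2,\qquad|\E_tU|\le C\varrho\sqrt Q .
\end{gather*}

By the Cauchy--Schwarz inequality,
\[
\sqrt Q\,|\Sigma_l^{1/2}(0,H_i^{-1}h_{jl})|\ge h_{jl}^\top H_i^{-1}h_{jl}.
\]
The blocks $(1,l)$ and $(2,l)$ of $U^\circ$ are thus $r_{1l}^\top e$ and $r_{2l}^\top e$ times vectors of length at least $c|h_{jl}|^2/Q$. These two scalars have a nondegenerate joint law. Given $l$, the second eigenvalue of the covariance of $U^\circ$ is therefore at least $c|h_{jl}|^4/Q^2$. Consequently
\begin{gather*}
W:=\E_t\big[|U^\circ|^2-(Y\cdot U^\circ)^2\big]\ge cW',\\
W':=\textstyle\sum_l|h_{s_tl}|^4/Q^2 .
\end{gather*}

For $a_0\in[1/2,1)$ and every $U$, Taylor's formula gives
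\begin{multline*}
|Y+U|^{a_0}\ge1+a_0Y\cdot U\\
+\tfrac{a_0}2\big(|U|^2-(2-a_0)(Y\cdot U)^2\big)-C|U|^3 .
\end{multline*}
Use $\E_t|U|^3\le C\epsilon_*(W+\varrho^2)+CQ$ and $\varrho\sqrt Q\le(1-a_0)\varrho^2+Q/(1-a_0)$. For small $\epsilon_*$ we obtain
\begin{equation}\label{eq:Qdrift}
\frac{\E_t\Delta(Q^{a_0/2})}{Q^{a_0/2}}\ge cW-C(1-a_0+\epsilon_*)\varrho^2-C_{a_0}Q .
\end{equation}

Choose $(i,l')$ maximizing $|h_{il'}|$. The event $\{s_{t+1}=i,|e|\le1\}$ has probability at least $c$. On it, $|\Delta h_{il'}|\le C\epsilon_*\kappa$ and $Q_{t+1}\le CQ_t$. Since $|h_{il'}|\ge c\kappa-CQ$,
\[
\E_t\big[Q_{t+1}^{a_0/2}W'_{t+1}\big]\ge Q^{a_0/2}(c\varrho^2-CQ).
\]
Fix $a_0$ close to one and $\epsilon_*$ small. When (\ref{eq:Qdrift}) is summed over time, the last inequality absorbs its negative $\varrho^2$ term, up to a bounded endpoint term. With $\mathcal B=W+\varrho^2+Q$, the bound (\ref{eq:sums}) gives
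\begin{equation}\label{eq:budget}
\E\sum_{t_*\le t<\varsigma\wedge T}Q^{a_0/2}\mathcal B\le C\log T .
\end{equation}
The bounds on $U$ also show that $\chi=Q_{t+1}/Q_t-1$ satisfies $|\E_t\chi|+\E_t|\chi|^N\le C_N\mathcal B$ for every $N\ge2$.

\emph{Step 4: the rate.} Take $a_1\in(1,2-a_0)$ and $a_2=(a_1-a_0)/2$. For $t\in[T,2T]$ put
\[
Z=(\zeta,1/T),\qquad\Psi=|Z|^{a_1}Q^{-a_2}.
\]
Since $|Z|\le C\sqrt Q$, we have $\Psi\le CQ^{a_0/2}$ and
\[
\Psi\kappa^2/|Z|\le CQ^{a_0/2}\varrho\sqrt Q\le CQ^{a_0/2}\mathcal B .
\]

There is $N$ such that, for every unit vector $v$, vector $w$ and number $\chi>-1$,
\begin{multline*}
|v+w|^{a_1}(1+\chi)^{-a_2}\ge1+a_1v\cdot w-a_2\chi\\
+c\min(|w|^2,1)-C(\chi^2+|\chi|^N).
\end{multline*}
To see this, start from $|v+w|^{a_1}\ge1+a_1v\cdot w+c\min(|w|^2,|w|^{a_1})$. For small $|\chi|$, use $(1+\chi)^{-a_2}\ge1-a_2\chi$ and absorb the cross term. For the remaining negative $\chi$, use $(1+\chi)^{-a_2}\ge1$. For the remaining positive $\chi$, Young's inequality bounds $a_1|v+w|$ by the left side plus $C\chi^N$.

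Apply this with $v=Z/|Z|$ and $w=\Delta Z/|Z|$. Step 1 gives
\[
\E_t\Delta\Psi\ge c\lambda^4I_t\Psi-CQ^{a_0/2}\mathcal B .
\]
By (\ref{eq:budget}), the expected sum of $\lambda^4I_t\Psi$ over $t\in[T,2T]$ with $t<\varsigma$ is $O(\log T)$.

Take $\lambda=T^{-\eta}$ with $0<6\eta<1-(a_0+a_1)/2$. If $Q\le T^{\eta-1}$, then $\Psi\ge T^{-(a_0+a_1)/2-\eta}$. Together with (\ref{eq:sums}), this shows that the expected number of these times with $I_t=1$ or $Q>T^{\eta-1}$ is $O(T^{1-\eta}\log T)$, for each $l_0$.

By the Borel--Cantelli lemma, every large dyadic interval contains a time with $s_t=1$ that is of neither kind for any $l_0$. Since $\epsilon_t$ is nonincreasing, (\ref{eq:epsS}) gives
\begin{equation}\label{eq:polyeps}
\epsilon_t=O(t^{-\eta}).
\end{equation}
Now (\ref{eq:err}) gives $\cE_T=O(T^{1-\eta}\log T)$. \hfill\IEEEQED

\section*{Proof of Theorem~\ref{thm:exact}}

Fix a nondegenerate $\vartheta^\circ$. We work on the event that $\vartheta$ lies in the interior of a small compact neighborhood $\cK$ of $\vartheta^\circ$. In this proof $P,\pi,u,\Xi_l,\cL_\bV,\alpha^*$ refer to $\vartheta^\circ$, while $p^*_{il},\pi_i^*,\phi_i^*$ refer to the true parameter. The number $\delta$ can be made as small as needed by shrinking $\cK$, choosing a large block length $J$, and then enlarging $t_*$. Put
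\[
\gamma(a)=\frac{1-a}{2-3a/2},\qquad\text{so that }\beta=1-\gamma(\alpha^*).
\]

\emph{Step 1: the weak direction.} Let $\nu^\circ=(-u^\top x_1^*(\vartheta^\circ),u)$. Its orthogonal complement $E$ has the basis $(1,x_i^*(\vartheta^\circ))$, $i\le K$. Define
\[
V_l=\min_{\nu\in\nu^\circ+E}\nu^\top G_l\nu,
\]
with minimizer $\nu_l$, and let $z_{il}=\nu_l^\top\phi_i$. Let $\Sigma_l^E$ be the inverse of the compression of $G_l$ to $E$, extended by zero. Block inversion and the least squares recursion give, with $q^E=\phi_j^\top\Sigma_l^E\phi_j$,
\begin{gather}
\Sigma_l=\nu_l\nu_l^\top/V_l+\Sigma_l^E,\label{eq:schur}\\
\Delta V_l=\frac{z_{jl}^2}{1+q^E},\qquad
\Delta\nu_l=-\frac{z_{jl}\Sigma_l^E\phi_j}{1+q^E}.\label{eq:rls}
\end{gather}
We use the notation
\begin{gather*}
V=V_1,\quad z=(z_{i1})_{i\le K},\quad d=\max_l|\nu_l-\nu_1|,\\
L=d+V/t,\qquad\rho=|z|+L ,
\end{gather*}
and write $V(t)$ for the value of $V$ at time $t$.

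By consistency, $G_l/t\to\sum_i\pi_i^*p_{il}^*\phi_i^*\phi_i^{*\top}$. So eventually $\Sigma_l^E=O(1/t)$, $\nu_l=\nu^\circ+O(\delta)$ and $\rho=O(\delta)$. Testing the minimum with the vector orthogonal to all $\phi_i^*$ gives
\begin{equation}\label{eq:VE}
V_l\le C(1+\cE_t).
\end{equation}
By (\ref{eq:polyeps}), there is $\gamma_0>0$ such that eventually $\cE_t\le t^{1-\gamma_0}$ and
\begin{equation}\label{eq:Vrange}
t^{\gamma_0}\le V_l\le t^{1-\gamma_0}.
\end{equation}

Let $G^{(i)}=\sum_{\tau\le t,\,s_{\tau-1}=i}\varphi_\tau\varphi_\tau^\top$ and $\bar G=I+\sum_iG^{(i)}$. For bounded martingale differences $\xi_\tau$, the self-normalized bound \cite[Thm.~1]{APS} gives $|\bar G^{-1/2}\sum_\tau\xi_\tau\varphi_\tau|^2=O(1+\log\det\bar G)$ almost surely. Apply it, given $\vartheta$, with $\xi_\tau$ equal to $1_{\{s_\tau=l\}}-p^*_{s_{\tau-1}l}$ times an entry of $\varphi_\tau$. Eventually, for all $\nu$,
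\begin{equation}\label{eq:conc}
\Big|\Big(G_l-\sum_ip^*_{il}G^{(i)}\Big)\nu\Big|\le\sqrt{\nu^\top\bar G\nu}\,\log t .
\end{equation}
In view of (\ref{eq:polyeps}), we get uniformly in $\nu$
\begin{equation}\label{eq:forms}
\nu^\top G_l\nu=(1+o(1))\sum_ip_{il}^*\,\nu^\top G^{(i)}\nu .
\end{equation}
In particular $V_l\asymp V\asymp1/\epsilon_t$.

Next put $\mathcal D=\sum_{\tau\le t}|\varphi_\tau-\phi^*_{s_{\tau-1}}|\,|\nu_1^\top\varphi_\tau|$, with $\nu_1$ taken at time $t$. Then $G^{(i)}\nu_1=m_i\phi_i^*+O(\mathcal D)$ for scalars $m_i$. Since $G_1\nu_1\perp E$, (\ref{eq:conc}) forces $m_i=O(\mathcal D+\sqrt V\log t)$. As $\nu_l-\nu_1=-\Sigma_l^EG_l\nu_1$, it follows that
\begin{equation}\label{eq:offset}
td\le C(\mathcal D+\sqrt V\log t).
\end{equation}
The bound $\mathcal D\le C\sqrt{\cE_tV}$ gives $td^2=o(V)$. Thus $V_l=(1+o(1))\nu_1^\top G_l\nu_1$. By (\ref{eq:forms}), the vector $\bV$ is eventually within relative distance $\delta$ of the cone $\{P^\top\omega:\omega\ge0\}$.

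We add this property and (\ref{eq:Vrange}) to the definition of a good time. We also require $G_l/t$ and $N_i/t$ to be within $\delta$ of their limits at $\vartheta^\circ$.

\emph{Step 2: diffusion approximation.} By (\ref{eq:schur}), $k_{jl}=\nu_lz_{jl}/V_l+O(1/t)$ and $\kappa\le C\rho/V$. Substitution in (\ref{eq:step}) and (\ref{eq:rls}) gives
\begin{align*}
\Delta z&=\mu-1_{\{l=1\}}\frac{z_j}t\Big(\frac{\be_j}{\pi_jp_{j1}}+O(\delta\bar e)\Big)+O\Big(\frac{\rho^2\bar e^2}{V^2}\Big),\\
\mu&=-\frac{z_{jl}}{V_l}\big(\Xi_l+O(\delta)\big)e+O(\bar e/t),\qquad\E_t\mu=0 .
\end{align*}
Here $z_{jl}=z_j+O(d)$. Also $\sum_{j,l}z_{jl}^2\asymp(|z|+d)^2$, because $\nu_l-\nu_1\in E$.

From now on $\Delta$ is an increment over a block of $J$ steps, and $\sum'$ means $J$ times the sum over block starts. If $|e|\le\log t$ throughout the block, then
\[
|\Delta z|\le\rho t^{-\gamma_0/2},\quad|\Delta L|\le CJ\rho/t,\quad\Delta V_l\le CJ\rho^2,
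\]
and the same bounds hold inside the block. The complementary event has probability smaller than any power of $1/t$ and is negligible below. The expected frequency of a transition $(j,l)$ in the block is $\pi_jp_{jl}+O(\delta)$. Summing the one-step formulas gives
\begin{gather}
\tfrac1J\E_t\Delta z=-z/t+O\big(\delta\rho(t^{-1}+V^{-2})\big),\label{eq:b1}\\
\tfrac1J\E_t\Delta z\Delta z^\top=\sigma^2\Gamma_\bV(z)+O\big((\delta\rho^2+\rho L)/V^2\big),\label{eq:b2}\\
\tfrac1J\E_t|\Delta z|^2\ge c\rho^2/V^2,\quad\E_t|\Delta z|^3\le\delta\rho^3/V^2,\label{eq:b3}\\
\rho^2\le\tfrac CJ\,\E_t\textstyle\sum_l\Delta V_l+CV^2/t^2 .\label{eq:b4}
\end{gather}
For the lower bound in (\ref{eq:b3}), note that a transition $(j,l)$ contributes variance at least $cz_{jl}^2/V^2-C/t^2$. A visit to state $1$ contributes at least $c/t^2$, by (\ref{eq:floor}). A suitable convex combination of the two bounds gives the claim.

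\emph{Step 3: regret and information.} Let $\mathcal S_t=\sum_{\tau\le t}1/V(\tau)$. By (\ref{eq:err}),
\begin{equation}\label{eq:Eup}
\cE_t=O(\mathcal S_t\log t).
\end{equation}
Expanding $\phi_i^*$ about $\hat\vartheta_t$ and using (\ref{eq:err}) and (\ref{eq:Vrange}) gives
\begin{equation}\label{eq:post}
(\nu_1^\top\phi_i^*)_{i\le K}=z+\mathcal N+O(V^{-1/2}t^{-\gamma_0/3}).
\end{equation}
Here $\mathcal N$ is the term linear in $\theta-\hat\theta_t$. Given $\mathcal F_t$, it is a centered Gaussian vector. By (\ref{eq:schur}), its covariance is $\sigma^2\sum_l\Xi_l\Xi_l^\top/V_l+O(\delta/V)$, which is comparable to $I/V$.

Gaussian anticoncentration and the Borel--Cantelli lemma give $|\nu_1^\top\phi_1^*|\ge V^{-1/2}/\log^2t$ for all large dyadic $t$. On the other hand,
\[
\sqrt{N_1}\,|\nu_1^\top\phi_1^*|\le(\nu_1^\top G^{(1)}\nu_1)^{1/2}+C\sqrt{\cE_t}\le C\sqrt{\cE_t}.
\]
Thus, for all large dyadic $t$,
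\begin{equation}\label{eq:Elow}
\cE_t\ge ct/(V\log^4t).
\end{equation}
With (\ref{eq:VE}), this proves $\liminf\log\cE_t/\log t\ge1/2$.

\emph{Step 4: the upper bound.} Fix $a\in(\alpha^*,1)$ and $\eta>0$. Divide the blocks in $[T,2T]$ before $\varsigma$ into periods, ending a period when some $V_l$ has grown by the factor $1+\delta$. There are $O(\log T)$ periods. Consider one that starts with $V=v\le T^{\gamma(a)-\eta}$. Then $v^2/T\to0$.

By Lemma~\ref{lem:alpha} and compactness of the simplex, one of finitely many eigenfunctions $\psi$ of degree $a$ satisfies $\cL_\bV\psi\ge c|z|^a/v^2$ throughout the period. Let $c_1=2\max_{|w|\le1}\psi(w)$, and choose $R$ with $\psi(w)>c_1+2$ for $|w|\ge R/2$. Define
\[
\Phi(w)=\begin{cases}\max\{\psi(w),\,c_1+|w|^2/R^2\},&|w|\le R,\\ \psi(w),&|w|>R,\end{cases}
\]
and $\Psi=(C_1L)^a\Phi(z/(C_1L))$. Then $\Psi\asymp\rho^a$.

Where the branch $\psi$ is active, $|z|\ge C_1L$. If $C_1$ is large and then $\delta$ is small, the error in (\ref{eq:b2}) is dominated by $\cL_\bV\psi$. Where the quadratic branch is active, $\rho\asymp L$, and (\ref{eq:b3}) gives a positive drift. In either case the active branch bounds $\Phi$ from below near the current point. The term $-z/t$ and the change in $L$ contribute $O(J\rho^a/T)$. Taylor's formula therefore gives
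\begin{equation}\label{eq:sub}
\E_t\Delta\Psi\ge cJ\rho^a/v^2 .
\end{equation}

Condition on the start of the period. By (\ref{eq:b4}), $\E\sum'\rho^2\le Cv$ over the period. The expected time spent before $\rho$ first falls below $v^{-1/2}$ is thus at most $Cv^2$. From that time on, use
\[
\E_t\Delta(|z|^2+L^2)\le CJ\rho^2/v^2 .
\]
It shows that $\E\rho^2\le C/v$, and hence $\E\Psi\le Cv^{-a/2}$, at the end of the period. Since $\rho\ge cv/T$, summing (\ref{eq:sub}) bounds the expected length of the period by
\[
Cv^2+Cv^{2-3a/2}T^a\le CT^{1-\eta/2}.
\]
By Markov's inequality and the Borel--Cantelli lemma, such periods cover $[T,2T]$ for only finitely many dyadic $T$. So $V(t)\ge ct^{\gamma(a)-\eta}$ eventually, and (\ref{eq:Eup}) gives
\begin{equation}\label{eq:upper}
\limsup\log\cE_t/\log t\le1-\gamma(a).
\end{equation}

\emph{Step 5: base times.} In Steps 5--8 assume $\alpha^*>0$, and fix $a\in(0,\alpha^*)$. Choose $\omega$ with $\alpha(P^\top\omega)>a$, and let $\psi$ be the corresponding eigenfunction of degree $a$. There is $\delta_1>0$ such that, for every $v>0$,
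\begin{equation}\label{eq:super}
|\bV/v-P^\top\omega|\le\delta_1\ \Longrightarrow\ \cL_\bV\psi\le-c|z|^a/v^2 .
\end{equation}
Choose $w\in\R^K$ with $\pi_iw_i^2=\omega_i$, and fix $0<\eta<\min(\gamma_0,a)/10$.

Call a good time $t$ a \emph{base time} if
\[
V\le C_0\sqrt t,\qquad|z|^2\le C_0/V,\qquad\mathcal S_t\le t^{1+\eta}/V .
\]
We claim that almost surely there are infinitely many base times, for some finite $C_0$.

First, $\liminf V(T)/\sqrt T<\infty$. Indeed, $\E_t|\hat\vartheta_t-\vartheta|^2\le C/V$. On the event that $V\ge\sqrt t$ eventually, Fatou's lemma gives $\liminf\cE_T/\sqrt T<\infty$, and (\ref{eq:VE}) applies.

Let $\beta_0=\limsup\log(T/V(T))/\log T\ge1/2$, so that $\mathcal S_T\le T^{\beta_0+o(1)}$. Whether or not $\beta_0=1/2$, there is a sequence of $T$ with $V(T)=O(\sqrt T)$ and $T/V(T)\ge T^{\beta_0-o(1)}$. Along it, every $t\in[T/2,T]$ satisfies the first and third conditions.

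The increments of $V_l$ are bounded and nonnegative. By (\ref{eq:b4}), (\ref{eq:Vrange}) and L\'evy's conditional Borel--Cantelli lemma, $\sum'_{t\le T}\rho^2=O(V(T))$. So some $t\in[T/2,T]$ has $|z|^2=O(V(T)/T)=O(1/V(t))$. This proves the claim.

Let $\mathcal A\subset\{\varsigma=\infty\}$ be an event on which $C_0$ is fixed and all the preceding almost sure asymptotic bounds, including $|e|\le\log t$, hold uniformly. By Egorov's theorem, countably many such events suffice.

\emph{Step 6: a burst in a prescribed direction.} Let $t_0$ be a late base time, with $V(t_0)=V_0$. We choose large constants $D,D_1,D_2$ in this order, with $D$ an integer. Let $t_1$ be the first time with $V\ge D_1V_0$, and put
\[
t_2=Dt_1,\qquad b=D_2/\sqrt{V_0},\qquad v=t_1b^2 .
\]

Given $\mathcal F_{t_0}$, the event that $|z+\mathcal N-bw|\le b/D$ at time $t_0$ has probability at least $c\exp(-CD_2^2)$. The probability that $t_1<\varsigma$ and $\sup_{t\ge t_1}|\hat\theta_t-\theta|>b/D$ is at most $C\exp(-cD_1D_2^2/D^2)$. The latter bound follows from the Gaussian posterior at $t_1$ and Doob's inequality for $\exp(cD_1V_0|\hat\theta_t-\hat\theta_{t_1}|^2)$. If $D_1/D^2$ is large, then with probability at least some $c_2>0$ the first event occurs and the second does not. We work on this event intersected with $\mathcal A$.

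Write $\nu'=\nu_1(t_1)$. By (\ref{eq:rls}) and the Cauchy--Schwarz inequality,
\[
|\nu'-\nu_1(t_0)|\le C\sqrt{D_1V_0/t_0}\le b/D
\]
for large $D_2$. Using (\ref{eq:post}) and (\ref{eq:forms}), we obtain
\begin{gather*}
\nu'^\top\varphi_\tau=bw_{s_{\tau-1}}+O(b/D)\quad\text{for }\tau>t_1,\\
\textstyle\sum_{\tau\le t_1}(\nu'^\top\varphi_\tau)^2\le CD_1V_0\le v/D .
\end{gather*}
At time $t_2$ we have $\nu'^\top G_l\nu'\le Ct_2b^2$. Each minimizer $\nu_l$ therefore has the form $\nu=\nu'-\xi$, with $\xi\in E$ and $|\xi|\le Cb$.

For such $\nu$, put $\xi_i=\xi^\top\phi_i^*$. These numbers are free coordinates on $E$. Consider the sequence $\nu^\top\varphi_\tau$ over the times $\tau\le t_2$ with $s_{\tau-1}=i$. Because $\cE_{t_2}=o(t_1)$, it is within $\ell^2$ distance $O(\sqrt{v/D})$ of the sequence equal to $-\xi_i$ up to $t_1$ and to $bw_i-\xi_i$ afterwards. The squared norm of the latter is $(1+o(1))\pi_i^*$ times
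\[
(1-D^{-1})vw_i^2+t_2\big(\xi_i-(1-D^{-1})bw_i\big)^2 .
\]

Now minimize in (\ref{eq:forms}). This gives $\bV/v=P^\top\omega+O(\delta+D^{-1/2})$. At the minimizer, the last term of the display is $O(v/\sqrt D)$. Also $z_i(t_2)=bw_i-\xi_i+O(b/D)$. For any prescribed $\delta_2>0$, we can thus choose the constants so that at time $t_2$
\begin{equation}\label{eq:launch}
\begin{gathered}
|\bV/v-P^\top\omega|\le\delta_1/2,\qquad t_2|z|^2\le\delta_2v,\\
v^{1+\gamma_0}\le t_2\le v^2,\qquad\mathcal S_{t_2}\le Cv^{1+2\eta}.
\end{gathered}
\end{equation}
The second line uses (\ref{eq:Vrange}) at $t_1$, the bound $t_2/v^2\le DC_0^2/D_2^4$, and $\mathcal S_{t_2}\le(t_0^{1+\eta}+t_2)/V_0$.

\emph{Step 7: a long quiet period.} Condition on $\mathcal F_{t_2}$ and assume (\ref{eq:launch}). Start blocks at $t_2$, let $t_3$ be the first block start with $t_3\ge v^2$, and define $T$ by
\[
T^{1-a}=v^{2-3a/2-3\eta}.
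\]
Stop at the first block start at which one of the following occurs:
\begin{itemize}
\item $t\ge T$ or $t\ge\varsigma$;
\item the hypothesis of (\ref{eq:super}) fails;
\item $tL>v^{1+2\eta}$;
\item $t\ge t_3$ and $|z|>v^{-1/2}$.
\end{itemize}
All sums below end at this stopping time.

Before $t_3$, (\ref{eq:b1}) and (\ref{eq:b2}) give
\[
\tfrac1J\E_t\Delta|z|^2\le\Big(\frac C{v^2}-\frac3{2t}\Big)|z|^2+\frac{Cv^{2+4\eta}}{t^3}.
\]
Since $v^{2+4\eta}/t_2=o(v)$, iteration bounds the second moment of $z$, on paths not yet stopped, by $C\delta_2v\,t_2^{1/2}t^{-3/2}$. Hence $\E\sum'_{t<t_3}|z|^2\le C\delta_2v$, and the second moment at $t_3$ is at most $C\delta_2/v$.

After $t_3$, put $\bar L_t=C_1v^{1+2\eta}/t$ with $C_1$ large. Let $\Psi_t(z)$ be $\psi(z)$ times a smooth cutoff in $|z|/\bar L_t$, equal to zero below $1/2$ and to one above $1$.

If $|z|\ge2\bar L_t$, then (\ref{eq:b1})--(\ref{eq:b3}) and (\ref{eq:super}) give a negative drift. The term $-z/t$ helps, because $z\cdot\nabla\psi=a\psi$. If $|z|<2\bar L_t$, the $k$th derivatives of $\Psi_t$ are $O(\bar L_t^{a-k})$ and its time derivative is $O(\bar L_t^a/t)$. In both cases,
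\[
\tfrac1J\E_t\Delta\Psi\le\big(-c|z|^a+C\bar L_t^a\big)/v^2 .
\]
The choice of $T$ gives $\sum_{t\le T}\bar L_t^a/v^2\le Cv^{-a/2-\eta}$. So, on paths that reach $t_3$,
\[
\E\Psi_{\mathrm{stop}}+\frac c{v^2}\,\E\textstyle\sum'_{t\ge t_3}|z|^a\le C\delta_2^{a/2}v^{-a/2}.
\]
For small $\delta_2$, Markov's inequality shows that with probability at least $1/2$ the fourth stopping condition does not occur and
\[
\textstyle\sum'_{t<t_3}|z|^2\le\delta_2^{1/2}v,\qquad
\sum'_{t\ge t_3}|z|^a\le\delta_2^{a/4}v^{2-a/2}.
\]

Intersect this event with $\mathcal A$. Using $|z|\le v^{-1/2}$ after $t_3$ and the bound on $L$, we get
\[
\textstyle\sum'\rho^2\le C\delta_2^{a/4}v,\qquad\sum'_{t\ge t_3}\rho\le Cv^{3/2}.
\]
The first inequality bounds the growth of every $V_l$, and so excludes the second stopping condition.

To exclude the third, split $\mathcal D$ at $t_3$. By (\ref{eq:Eup}) and (\ref{eq:launch}),
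\begin{equation}\label{eq:E3}
\cE_{t_3}\le Cv^{1+2\eta}\log v .
\end{equation}
The early part of $\mathcal D$ is therefore at most $Cv^{1+\eta}\log v$. For $\tau>t_3$, we have $|\varphi_\tau-\phi^*_{s_{\tau-1}}|\le Cv^{-1/2}\log v$. Also, by (\ref{eq:rls}),
\[
|\nu_1(t)^\top\varphi_\tau|\le|z(\tau-1)|+C\sum_{\tau-1\le s<t}|z(s)|/s .
\]
Summing over $\tau$ gives at most $C\sum'_{s\ge t_3}\rho\le Cv^{3/2}$. The late part of $\mathcal D$ is thus at most $Cv\log v$. By (\ref{eq:offset}), $tL\le Cv^{1+\eta}\log v$, which excludes the third condition.

The process therefore runs until $T$, and
\begin{equation}\label{eq:stall}
V(T)\le Cv=CT^{(1-a)/(2-3a/2-3\eta)}.
\end{equation}

\emph{Step 8: repetition.} Let $\mathcal A'$ be the part of $\mathcal A$ on which (\ref{eq:E3}) and (\ref{eq:stall}) never hold together for $v$ above a fixed threshold. At any late base time, Step 6 shows that (\ref{eq:launch}) has conditional probability at least $c_2-\Pr_{t_0}(\mathcal A'^c)$. By Step 7, $\mathcal A'^c$ has conditional probability at least $1/2$ given (\ref{eq:launch}). Hence $\Pr_{t_0}(\mathcal A'^c)\ge c_2/3$.

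L\'evy's zero-one law says that $\Pr_t(\mathcal A'^c)\to0$ almost surely on $\mathcal A'$. As there are infinitely many base times, $\mathcal A'$ is null. So (\ref{eq:E3}) and (\ref{eq:stall}) hold together for arbitrarily large $v$. Applying (\ref{eq:Elow}) at the largest dyadic time below $T$ and letting $\eta\to0$, we obtain
\begin{equation}\label{eq:lower}
\liminf\frac{\log\cE_t}{\log t}\le\frac12,\quad
\limsup\frac{\log\cE_t}{\log t}\ge1-\gamma(a).
\end{equation}

\emph{Step 9: conclusion.} The neighborhoods used for (\ref{eq:upper}) and (\ref{eq:lower}) depend only on $\vartheta^\circ$ and $a$. By a countable covering, (\ref{eq:upper}) holds for every rational $a\in(\alpha^*(\vartheta),1)$, and (\ref{eq:lower}) holds for every rational $a\in(0,\alpha^*(\vartheta))$.

If $\alpha^*(\vartheta)>0$, these bounds and Step 3 give both limits. If $\alpha^*(\vartheta)=0$, then (\ref{eq:upper}) and Step 3 show that both limits equal $1/2$. \hfill\IEEEQED

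\begin{thebibliography}{99}
\bibitem{BTZ} S.~Baltaoglu, L.~Tong, and Q.~Zhao, ``Online learning and optimization of Markov jump affine models,'' arXiv:1605.02213, 2016.
\bibitem{AT} T.~W. Anderson and J.~B. Taylor, ``Some experimental results on the statistical properties of least squares estimates in control problems,'' \emph{Econometrica}, vol.~44, 1976.
\bibitem{LR} T.~L. Lai and H.~Robbins, ``Iterated least squares in multiperiod control,'' \emph{Adv. Appl. Math.}, vol.~3, 1982.
\bibitem{dBZ} A.~V. den Boer and B.~Zwart, ``Simultaneously learning and optimizing using controlled variance pricing,'' \emph{Manage. Sci.}, vol.~60, 2014.
\bibitem{KZ} N.~B. Keskin and A.~Zeevi, ``Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies,'' \emph{Oper. Res.}, vol.~62, 2014.
\bibitem{Sattar} Y.~Sattar, Z.~Du, D.~A. Tarzanagh, L.~Balzano, N.~Ozay, and S.~Oymak, ``Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds,'' arXiv:2111.07018, 2021.
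\bibitem{KZ18} N.~B. Keskin and A.~Zeevi, ``On incomplete learning and certainty-equivalence control,'' \emph{Oper. Res.}, vol.~66, 2018.
\bibitem{KKY} T.~Kaji, M.~Kandori, and Y.~Yamamoto, ``Persistent misperception with correctly specified models, Part II: Rational under-learning,'' arXiv:2611.39027, 2026.
\bibitem{SXZ} A.~Slivkins, Y.~Xu, and S.~Zuo, ``Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure,'' arXiv:2503.04010, 2025.
\bibitem{QB} S.~Qiang and M.~Bayati, ``Dynamic pricing with demand covariates,'' arXiv:1604.07463, 2016.
\bibitem{BBK} H.~Bastani, M.~Bayati, and K.~Khosravi, ``Mostly exploration-free algorithms for contextual bandits,'' \emph{Manage. Sci.}, vol.~67, 2021.
\bibitem{ZS} I.~Ziemann and H.~Sandberg, ``Regret lower bounds for learning linear quadratic Gaussian systems,'' arXiv:2201.01680, 2022.
\bibitem{Liu} Z.~Liu, ``Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR,'' arXiv:2609.37063, 2026.
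\bibitem{St} J.~Sternby, ``On consistency for the method of least squares using martingale theory,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
\bibitem{Ku} P.~R. Kumar, ``Convergence of adaptive control schemes using least-squares parameter estimates,'' \emph{IEEE Trans. Autom. Control}, vol.~35, 1990.
\bibitem{Ar} L.~Arnold, ``A formula connecting sample and moment stability of linear stochastic systems,'' \emph{SIAM J. Appl. Math.}, vol.~44, 1984.
\bibitem{BS} P.~H. Baxendale and D.~W. Stroock, ``Large deviations and stochastic flows of diffeomorphisms,'' \emph{Probab. Theory Related Fields}, vol.~80, 1988.
\bibitem{PST} N.~Platt, E.~A. Spiegel, and C.~Tresser, ``On-off intermittency: A mechanism for bursting,'' \emph{Phys. Rev. Lett.}, vol.~70, 1993.
\bibitem{An} B.~D.~O. Anderson, ``Adaptive systems, lack of persistency of excitation and bursting phenomena,'' \emph{Automatica}, vol.~21, 1985.
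\bibitem{CWS} I.-K. Cho, N.~Williams, and T.~J. Sargent, ``Escaping Nash inflation,'' \emph{Rev. Econ. Stud.}, vol.~69, 2002.
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2011.
\end{thebibliography}

\end{document}
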